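# Depth-free metric entropy and Rademacher averages of rectified $\ell_q$-hulls for $0<q\le 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Close a dictionary of $M$ functions in the unit ball of $L^p$ under $\ell_q$-combinations, $0<q\le1$, and under taking positive parts. This gives the ReLU networks of all depths and widths with $\ell_q$ path norm at most one. For $1\le p<\infty$ and $q<r=\min(p,2)$, their metric entropy is shown to be $O(\varepsilon^{-rq/(r-q)}\log 2M)$ if $q<1$, with $\log(2M/\varepsilon)$ replacing $\log 2M$ if $q=1$. For small $\varepsilon\ge M^{-\gamma}$ and fixed $\gamma<1/q-1/r$, this is the worst-case order for the linear hull. The case $q=1$ rests on a Rademacher bound for $n$ points in which the depth $L$ enters only through $\log\min(L,n)$. For bias-free ReLU networks with a bounded product of Frobenius norms, the dependence of the Rademacher average on depth is removed entirely.

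---

Let $F=\{f_1,\dots,f_M\}$ be a dictionary of real functions, and let $\mathcal F_q(t)$ consist of the sums $\sum\theta_jf_j$ with $\|\theta\|_q\le t$. Put

$$r=\min(p,2),\qquad \frac1\alpha=\frac1q-\frac1r .$$

Gao, Ing and Yang [6] proved that, for dictionaries in the unit ball of $L^p$, the largest metric entropy of $\mathcal F_q(1)$ has order $\varepsilon^{-\alpha}\log(1+M^{1/\alpha}\varepsilon)$ when $\varepsilon>M^{-1/\alpha}$. This explains why soft sparsity permits estimation with very many predictors. We ask whether the same holds when the dictionary is itself learned, by repeatedly forming soft sparse combinations and rectifying them.

Write $\sigma_+(u)=\max(u,0)$ and $\sigma_-(u)=\min(u,0)$. A *formula* over $F$ is a finite ordered rooted tree. Each leaf carries a term $\theta f$ with $\theta\in\mathbb R$ and $f\in F$. A node with two children adds them, and a node with one child applies $\sigma_+$ or $\sigma_-$. The *$\ell_q$-norm* of the formula is that of its vector of leaf coefficients. Its *depth* is the largest number of rectifiers on a path from the root to a leaf. The *rectified $\ell_q$-hull* is

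$$\mathcal N_q(t)=\{\text{functions computed by formulas over $F$ of $\ell_q$-norm at most } t\}.$$

We write $\mathcal N_q=\mathcal N_q(1)$, and $\mathcal N_q^L$ for the part of depth at most $L$.

Since $\sigma_-(u)=-\sigma_+(-u)$, these classes are symmetric. Unfolding a feedforward ReLU network gives one leaf for each path from an input to the output. Thus $\mathcal N_q(t)$ is the class of ReLU networks with inputs $f_j$ and $\ell_q$ path norm at most $t$. In particular, $\mathcal N_q$ contains every network in which the weights entering each unit have $\ell_q$-norm at most one. Biases are included by putting the constant function in $F$, and they count toward the norm.

For $q=1$, bounds that do not involve the width go back to Bartlett [2]. Applying the contraction principle at each layer gives a factor exponential in $L$ [12]. Golowich, Rakhlin and Shamir [7] obtained the Rademacher bound $\sqrt{(L+\log M)/n}$ for bounded inputs. Further bounds for path norms and recursively defined hulls, also depending on depth, appear in [1,8,11]. For $q<1$ one can iterate estimates for hulls of infinite sets, such as those in [4], but each layer incurs a new loss.

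Section 1 replaces $L$ by $\log\min(L,n)$ when $q=1$ and removes it when $q<1$. Section 2 deduces the entropy bound in $L^p$ for the union over all depths. Section 3 treats least squares estimation and Frobenius norm constraints. Nothing is assumed about correlations within the dictionary. The results concern the ReLU activation, and we make no claim about computation.

## 1. Rademacher averages of the rectified hull

Throughout, $|\cdot|$ is the Euclidean norm and $\sigma_\pm$ act on vectors coordinatewise. The vector $\xi=(\xi_1,\dots,\xi_n)$ consists either of independent random signs or of independent standard normal variables. For a bounded nonempty $\mathcal A\subset\mathbb R^n$, let

$$Z(\mathcal A)=\sup_{a\in\mathcal A}\langle\xi,a\rangle,\qquad \|Z\|_k=(\mathbb E|Z|^k)^{1/k}.$$

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Theorem 1.** *Let $F$ be a nonempty subset of the unit ball of $\mathbb R^n$.*

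*(i) For $L\in\{1,2,\dots,\infty\}$,*

$$\|Z(\mathcal N_1^L)\|_2\le C\Big(\mathbb E\sup_{f\in F}|\langle\xi,f\rangle|+\sqrt{\log(2\min(L,n))}\Big).$$

*(ii) If $F$ has at most $M$ elements and $0<q<1$, then $\|Z(\mathcal N_q)\|_2\le C_q\sqrt{\log 2M}$.*

**Remarks.** 1. For $M$ inputs bounded by one, part (i) bounds the usual normalized Rademacher complexity by $C\sqrt{\log(2M\min(L,n))/n}$.

2. Set $H_n=\log 2M$ if $q<1$ and $H_n=\log 2Mn$ if $q=1$. For a dictionary of $M$ vectors in the unit ball, the two parts give

$$\mathbb E\,Z(\mathcal N_q)^2\le C_qH_n. \tag{1}$$

3. The factor $\sqrt L$ in [7] pays for a choice of sign at every layer. We split each subtraction into many small ones, so that all units give the same fraction of their weight to negative inputs. No choice of sign then remains.

We use the following concentration inequality [3, Chapters 5 and 6]. If $\mathcal A$ lies in the centered ball of radius $\rho$, then $\mathbb P(Z(\mathcal A)>\mathbb EZ(\mathcal A)+u)\le e^{-u^2/(8\rho^2)}$ for $u>0$. For such sets and $k\ge1$, it follows that

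$$\|(Z(\mathcal A)-\mathbb EZ(\mathcal A))_+\|_k\le C\rho\sqrt k,\qquad \mathbb E\max_{i\le N}Z(\mathcal A_i)\le\max_{i\le N}\mathbb EZ(\mathcal A_i)+C\rho\sqrt{\log 2N}. \tag{2}$$

The proof needs three lemmas. The first is the one-sided contraction principle from the proof of [9, Theorem 4.12]. Using it with a nonlinear $\Psi$ across the layers of a network is an idea from [7].

**Lemma 1.** *Let $a(t)\in\mathbb R^n$ and $c(t)\in\mathbb R$ be bounded families. Let each $\phi_i$ be $1$-Lipschitz with $\phi_i(0)=0$, and let $\Psi$ be convex and nondecreasing. Then*

$$\mathbb E\Psi\Big(\sup_t\Big[\sum_i\xi_i\phi_i(a_i(t))-c(t)\Big]\Big)\le\mathbb E\Psi\Big(\sup_t\big[\langle\xi,a(t)\rangle-c(t)\big]\Big).$$

**Proof.** Remove the $\phi_i$ one at a time, conditioning on everything except the sign of $\xi_i$. Let $U',V'$ be the two values of the supremum before the removal, and $U,V$ the two values after it. The Lipschitz condition gives $U'+V'\le U+V$. The bound $|\phi_i(u)|\le|u|$ gives $\max(U',V')\le\max(U,V)$. Together these imply $\Psi(U')+\Psi(V')\le\Psi(U)+\Psi(V)$. $\square$

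Let $\mathcal B\subset[0,\infty)^n$ be bounded and contain $0$. A *positive formula* over $\mathcal B$ is built from leaves $cb$, with $c\ge0$ and $b\in\mathcal B$, by the operations

$$P+Q\qquad\text{and}\qquad P\ominus Q=\sigma_+(P-Q).$$

The *level* of a leaf is the number of times that the path to it from the root enters the second argument of $\ominus$. For $0<\beta\le1$, define

$$W_\beta(P)=\sum_{\text{leaves}}c\,\beta^{-\text{level}},$$

and let $\mathcal P_\beta(\mathcal B)$ be the set of values of positive formulas with $W_\beta\le1$.

**Lemma 2.** *For $0<\eta<1$, $\beta=1-\eta$ and $k\ge1$,*

$$\|Z(\mathcal P_\beta(\mathcal B))\|_k\le\beta^{-1}(2/\eta^2)^{1/k}\,\|Z(\mathcal B)\|_k .$$

**Proof.** Fix a positive integer $N$ and put $\delta=\eta/N$. Let $\mathcal C_0=\beta^{-1}\operatorname{conv}\mathcal B$. Given $\mathcal C_j$, define

$$\mathcal D_j=\{\sigma_+((1-\delta)a-\beta\delta b):a,b\in\mathcal C_j\}.$$

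Let $\mathcal C_{j+1}=\operatorname{conv}(\mathcal D_j\cup\mathcal C_0)$ if $N$ divides $j+1$, and $\mathcal C_{j+1}=\operatorname{conv}\mathcal D_j$ otherwise. Each $\mathcal C_j$ is a bounded convex set of nonnegative vectors containing $0$.

Lemma 1 with $\Psi(u)=u_+^k$, Minkowski's inequality and the symmetry of $\xi$ give

$$\|Z(\mathcal D_j)\|_k\le(1-\delta+\beta\delta)\|Z(\mathcal C_j)\|_k=(1-\eta\delta)\|Z(\mathcal C_j)\|_k .$$

Put $y_j=\mathbb EZ(\mathcal C_j)^k$. Adjoining $\mathcal C_0$ increases the $k$th moment by at most $y_0$. Hence $y_{(i+1)N}\le e^{-\eta^2}y_{iN}+y_0$, and $y_j$ does not increase between multiples of $N$. Therefore $y_j\le 2y_0/\eta^2$ for all $j$. By Fatou's lemma, the convex set $\mathcal C=\bigcup_j\bigcap_{i\ge j}\mathcal C_i$ satisfies

$$\mathbb EZ(\mathcal C)^k\le 2y_0/\eta^2. \tag{3}$$

Taking $b=0$ shows that $(1-\delta)\mathcal C_j\subset\mathcal C_{j+1}$. Since $(1-\delta)^N\ge\beta$, every $\mathcal C_j$ contains $\mathcal B$, and so does $\mathcal C$. Next, for $v\ge0$,

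$$\sigma_+\big((1-\delta)\sigma_+(u)-v\big)=\sigma_+\big((1-\delta)u-v\big).$$

Applying the step that defines $\mathcal D_j$ repeatedly with the same $b$, we obtain

$$\sigma_+\big(\lambda a-\beta(1-\lambda)b\big)\in\mathcal C\quad\text{for } a,b\in\mathcal C,\ \ \lambda=(1-\delta)^s,\ \ s=0,1,\dots. \tag{4}$$

Suppose $P\in u\,\mathcal C$ and $Q\in v\,\mathcal C$ with $u,v\ge0$. Then $P+Q\in(u+v)\mathcal C$. We claim that $P\ominus Q\in w'\mathcal C$, where $w=u+v/\beta$ and $w'=w/(1-\delta)$. This is clear if $uv=0$. Otherwise choose a power $\lambda$ of $1-\delta$ with $(1-\delta)u/w<\lambda\le u/w$. Then $\lambda w'\ge u$ and $\beta(1-\lambda)w'\ge v$. So (4) applies to $a=P/(\lambda w')$ and $b=Q/(\beta(1-\lambda)w')$, proving the claim.

By induction, a positive formula $P$ whose tree has height at most $d$ lies in $(1-\delta)^{-d}W_\beta(P)\,\mathcal C$. Apply (3) to these formulas and let $N\to\infty$. Then let $d\to\infty$ by monotone convergence. $\square$

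A *template* is a pair $(T,b)$. Here $T$ is built from $+$ and $\sigma_\pm$ on variables $u_1,\dots,u_K$, each occurring exactly once, and $b=(b_1,\dots,b_K)$ is a list of multiples of dictionary elements. Pointwise, $|T(u)-T(u')|\le\sum_i|u_i-u_i'|$. Also, for bounded families $a_i(t_i)\in\mathbb R^n$ and $c_i(t_i)\in\mathbb R$, and any fixed vectors $b_i$,

$$\mathbb E\sup_{t_1,\dots,t_K}\Big[\langle\xi,T(b+a(t))-T(b)\rangle-\sum_ic_i(t_i)\Big]\le\sum_i\mathbb E\sup_{t_i}\big[\langle\xi,a_i(t_i)\rangle-c_i(t_i)\big]. \tag{5}$$

This follows by induction on $T$. At an addition the supremum splits. At a rectifier, apply Lemma 1 with $\Psi(u)=u$ to maps of the form $u\mapsto\sigma_\pm(z+u)-\sigma_\pm(z)$.

The next lemma extends to formulas the separation of large from small coefficients used in [6].

**Lemma 3.** *Let $F$ have $M$ elements, let $0<q\le1$, and let $m\ge1$ be an integer. Put $\tau=(4/m)^{1/q}$. There are at most $(C_qM)^m$ templates, each with $K\le7m$, such that every $g\in\mathcal N_q$ can be written, for one of them, as*

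$$g=T(b_1+\tau g_1,\dots,b_K+\tau g_K),\qquad g_1,\dots,g_K\in\mathcal N_q. \tag{6}$$

**Proof.** Call $|\theta|^q$ the mass of a leaf. Read the leaves from left to right, and mark each leaf at which the integer part of $m$ times the cumulative mass increases. There are $m'\le m$ marked leaves, and each run of consecutive unmarked leaves has mass less than $1/m$. If $m'=0$, take $T(u)=u$ and $b=0$.

Otherwise, call a node *principal* if it is a marked leaf or an addition with marked leaves below both children. There are $2m'-1$ principal nodes. Above each lies a possibly empty chain of other nodes, ending at the root or just below the next principal node. A chain consists of rectifiers and of additions of side formulas with no marked leaf. Its side leaves form at most two runs, so their total mass is less than $2/m$.

Each chain acts on its input by

$$u\mapsto\min(\max(u+A,B),B').$$

Here $A,B,B'$ are formulas, each using every side leaf at most once, and we also allow $B=-\infty$ or $B'=+\infty$. To see this, start from $(0,-\infty,+\infty)$. An addition adds its side formula to all three parameters. The map $\sigma_-$ is applied to $B'$ alone, while $\sigma_+$ is applied to both $B$ and $B'$.

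When $B$ and $B'$ are finite, the chain equals

$$\sigma_-\big(\sigma_+(u+(A-B))+(B-B')\big)+B'.$$

If $B$ is infinite, replace it by $0$ and omit $\sigma_+$. If $B'$ is infinite, replace it by $0$ and omit $\sigma_-$. Each chain thus needs three new variables. They stand for formulas of mass at most $4/m$, which lie in $\tau\mathcal N_q$, and we take $b_i=0$ for them.

For a marked leaf $\theta f$, round $\theta/\tau$ toward zero to an integer $z$ and take $b_i=z\tau f$. The remainder lies in $\tau\mathcal N_q$. This gives (6) with $K=m'+3(2m'-1)\le7m$.

There are at most $4^{m'}$ shapes for the tree of principal nodes, four forms for each chain, and $M^{m'}$ choices of dictionary elements. The integers satisfy $\sum|z|^q\le m$, so they can be chosen in at most $e^m(\sum_{z\in\mathbb Z}e^{-|z|^q})^{m'}$ ways. Summing over $m'$ gives the stated count. $\square$

**Proof of Theorem 1.** (i) Let $\mathcal B=\{0\}\cup\{\sigma_+(\pm f):f\in F\}$ and $R=\mathbb E\sup_{f\in F}|\langle\xi,f\rangle|$. By Lemma 1 and (2), $\|Z(\mathcal B)\|_k\le R+C\sqrt k$.

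Every $g\in\mathcal N_1^L$ is a difference $P-Q$ of positive formulas with $W_1(P)+W_1(Q)\le2$ and all levels at most $L$. This follows by induction from

$$f=\sigma_+(f)-\sigma_+(-f),\qquad\sigma_+(P-Q)=P\ominus Q,\qquad\sigma_-(P-Q)=-(Q\ominus P).$$

For finite $L$, take $\beta=L/(L+1)$ and $k=2+\log(L+1)$. Since $\beta^{-L}\le e$, both $P$ and $Q$ lie in $2e\,\mathcal P_\beta(\mathcal B)$. By Lemma 2, the supremum over all such differences has $L^2$ norm at most $C(R+\sqrt{\log 2L})$.

For $L>n$ we shorten the formulas first. Given $P$ with $W_1(P)\le2$, choose $\ell\in\{1,\dots,n\}$ such that the coefficients at level $\ell$ sum to at most $2/n$. Consider the disjoint subformulas reached on entering a subtracted argument for the $\ell$th time. Since $0\le P'\ominus Q'\le P'$ for any positive formulas $P',Q'$, each of these subformulas lies between $0$ and the sum of its terms at level $\ell$.

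Replacing them by zero therefore changes $P$ by a vector of norm at most $2/n$ and leaves no level above $n$. Do the same for $Q$. The resulting change in $\langle\xi,g\rangle$ is at most $4|\xi|/n$, and the preceding bound applies with $n$ in place of $L$.

(ii) The set $\mathcal N_q$ lies in the unit ball, so $z=\mathbb EZ(\mathcal N_q)$ is finite. By (5), the part of $\mathcal N_q$ represented by one template has expected supremum at most $7m\tau z$. Hence (2) gives

$$z\le 7\cdot4^{1/q}m^{1-1/q}z+C_q\sqrt{m\log 2M}.$$

Choose $m$, depending only on $q$, so that the coefficient of $z$ on the right is at most $1/2$. Then $z\le C_q\sqrt{\log2M}$, and (2) gives the second moment. $\square$

## 2. Metric entropy of the rectified hull under the $L^p$ norm

In this section constants may depend on $p$ and $q$.

**Theorem 2.** *Let $1\le p<\infty$, $0<q\le1$ and $q<r=\min(p,2)$. Let $\nu$ be $\sigma$-finite, and suppose $\|f_j\|_{L^p(\nu)}\le1$ for $1\le j\le M$. For each $0<\varepsilon<1$, the class $\mathcal N_q$ contains an $\varepsilon$-net in $L^p(\nu)$ whose cardinality $N_\varepsilon$ satisfies*

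$$\log N_\varepsilon\le\begin{cases}C\varepsilon^{-\frac{rq}{r-q}}\log 2M,&q<1,\\[2pt] C\varepsilon^{-\frac{r}{r-1}}\log(2M/\varepsilon),&q=1.\end{cases}$$

**Remark.** Since $\mathcal F_q(1)\subset\mathcal N_q$, the lower bound in [6, Theorem 1] applies. It shows that both estimates have the best possible order over dictionaries when $M^{-\gamma}\le\varepsilon\le c$, for any fixed $\gamma<1/\alpha$. In this range, allowing arbitrarily many hidden layers changes the worst-case entropy by only a constant factor. We do not claim sharpness for smaller $\varepsilon$.

Two more lemmas are needed. The first uses Maurey's sampling method to choose a truncation and a change of measure. Put $f_{M+1}=0$. For $J=(j_1,\dots,j_m)\in\{1,\dots,M+1\}^m$, define

$$s=\Big(\sum_{l=1}^m f_{j_l}^2\Big)^{1/2},\qquad\tilde f_j=f_j\,I(|f_j|\le s),\qquad d\bar\nu=m^{-p/r}s^p\,d\nu .$$

We have $\|s\|_p\le m^{1/r}$. For $p\le2$ this follows from $s^p\le\sum_l|f_{j_l}|^p$, and for $p>2$ from the triangle inequality in $L^{p/2}$. Thus $\bar\nu$ is a measure on $\{s>0\}$ of mass at most one.

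**Lemma 4.** *Let $\mu_j\ge0$ and $\sum_{j\le M}\mu_j\le1$. There is a choice of $J$ such that, with $\kappa=ms^{-2}\sum_j\mu_j\tilde f_j^2$,*

$$\int e^{\kappa/4}\,d\bar\nu\le12,\qquad\Big\|\sum_j\mu_j|f_j-\tilde f_j|\Big\|_p\le Cm^{1/p-1}.$$

**Proof.** Give the remaining mass to the index $M+1$, and draw $j_1,\dots,j_m$ independently from $\mu$. Fix a point $x$. Let $Y_l=|f_{j_l}(x)|$, let $Y$ be an independent copy, and put $V(u)=\mathbb E[Y^2I(Y\le u)]$. Then $\kappa=mV(s)/s^2$, which we take to be zero if $s=0$.

Let $h>0$. If $\kappa>h$ is possible, let $u>0$ be the largest of the finitely many values of $s$ for which $mV(u)>hu^2$. The variables $X_l=u^{-2}Y_l^2I(Y_l\le u)$ lie in $[0,1]$, and their means sum to more than $h$. Hence

$$\mathbb P(s\le u)\le\mathbb P\Big(\sum_lX_l\le1\Big)\le e\,\mathbb Ee^{-\sum_lX_l}\le e^{1-h/2}.$$

Conditioning on $s\le u$ does not increase the mean of $s^p$, so $\mathbb E[s^pI(\kappa>h)]\le e^{1-h/2}\mathbb Es^p$. Integration in $h$ gives $\mathbb E[s^pe^{\kappa/4}]\le4\mathbb Es^p$. Integration in $x$ then gives $\mathbb E\int e^{\kappa/4}d\bar\nu\le4$.

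Next let $G(y)=\mathbb P(Y>y)$. Since $G(s)\le\min_lG(Y_l)$ and $\mathbb P(G(Y_l)\ge v)\le1-v$ for $0<v\le1$, we have $\mathbb P(G(s)\ge v)\le e^{-mv}$. By Hölder's inequality,

$$\mathbb E\Big(\sum_j\mu_j|f_j-\tilde f_j|\Big)^p\le\mathbb EY^p\cdot\mathbb EG(s)^{p-1}\le Cm^{1-p}\,\mathbb EY^p,$$

where $G^0=1$. The integral of $\mathbb EY^p$ over $x$ is at most one. By Markov's inequality, each asserted bound fails with probability at most $1/3$. $\square$

A family of partially defined functions *$\gamma$-shatters* $x_1,\dots,x_d$ if there are numbers $z_i$ with the following property. For every $e\in\{-1,1\}^d$, some member $\psi$ is defined at all the $x_i$ and satisfies $e_i(\psi(x_i)-z_i)\ge\gamma$ for every $i$. The next lemma adapts the splitting argument of Mendelson and Vershynin [10] to allow small exceptional sets. See also [14].

**Lemma 5.** *Let $\bar\nu$ have mass at most one, and let $0<\delta<1/2$. Let $\mathcal A$ be a finite family of at least two partially defined measurable functions with values in $[-\Gamma,\Gamma]$. Suppose that each is undefined on a set of measure at most $\delta/320$. Suppose also that any two are both defined and differ by more than $\Gamma/2$ on a set of measure at least $\delta$. Then $\mathcal A$ $\gamma$-shatters some $d$ points, where*

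$$\gamma\ge\frac{c\,\Gamma}{\log(1/\delta)},\qquad d\ge\frac{c\log|\mathcal A|}{\log(1/\delta)}.$$

**Proof.** Put $j=\lceil2\log(32/\delta)\rceil$ and rescale so that $\Gamma=4j+2$. Complete $\bar\nu$ to a probability measure by adding an atom at which all functions vanish. Such an atom cannot belong to a shattered set.

By Chernoff's bounds, there are $n\le C\delta^{-1}\log|\mathcal A|$ sample points such that each function is undefined at no more than $\delta n/160$ of them, and each pair differs by more than $\Gamma/2$ at $\delta n/2$ or more of them. Write $\psi_i$ for the value at the $i$th point.

We claim that each $\mathcal A'\subset\mathcal A$ with at least two members admits an index $i$ and an integer $z$ such that

$$\mathcal A_-=\{\psi\in\mathcal A':\psi_i\le z\},\qquad\mathcal A_+=\{\psi\in\mathcal A':\psi_i>z+1\}$$

are nonempty and $|\mathcal A_-|^{1/2}+|\mathcal A_+|^{1/2}\ge|\mathcal A'|^{1/2}$.

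Draw $\psi,\psi'$ independently and uniformly from $\mathcal A'$. Let $u_i$ be the probability that $\psi_i$ is undefined. Let $v_i$ be the probability that $\psi_i,\psi_i'$ are defined and differ by more than $2j+1$. The average of $u_i$ over $i$ is at most $\delta/160$, and that of $v_i$ is at least $\delta/4$. Fix $i$ with

$$v_i\ge20u_i+\delta/8, \tag{7}$$

and write $u=u_i\le1/20$. Let $X=\psi_i$, with undefined values replaced by zero. Let $z_0$ be the least integer with $\mathbb P(X\le z_0)\ge1/2$.

Suppose that no $z$ works. For $z\ge z_0$, put $a_z=\mathbb P(X>z)\le1/2$. The proportions of $\mathcal A_-$ and $\mathcal A_+$ in $\mathcal A'$ are at least $1-a_z-u>0$ and $a_{z+1}-u$. Therefore

$$a_{z+1}\le u+(a_z+u)^2\le u+0.6(a_z+u),$$

which gives $a_{z_0+j}\le4u+0.6^j$. In the same way, $\mathbb P(X\le z_0-1-j)\le4u+0.6^j$. Hence $v_i\le16u+4\cdot0.6^j<16u+\delta/8$. This contradicts (7) and proves the claim.

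For $I\subset\{1,\dots,n\}$ and $\zeta\in\mathbb Z^I$, say that a family *realizes* $(I,\zeta)$ if every choice between $\psi_l\le\zeta_l$ and $\psi_l>\zeta_l+1$, for $l\in I$, is made by some member. Every nonempty family realizes the empty pair.

A pair realized by both $\mathcal A_-$ and $\mathcal A_+$ cannot involve $i$. Adjoining $(i,z)$ to it gives a pair realized by $\mathcal A'$ and by neither part. Thus the number of pairs realized by $\mathcal A'$ is at least the sum of the numbers for the two parts. By induction, $\mathcal A$ realizes at least $|\mathcal A|^{1/2}$ pairs.

Let $d\ge1$ be the largest size of $I$ among them. These $d$ points are $1/2$-shattered. All thresholds lie in $[-\Gamma,\Gamma]$, so

$$|\mathcal A|^{1/2}\le\big(en(2\Gamma+1)/d\big)^d .$$

With $y=d^{-1}\log|\mathcal A|$, this gives $y\le2\log(Cy\Gamma/\delta)$. Hence $y\le C\log(1/\delta)$. $\square$

**Proof of Theorem 2.** Fix an integer $m\ge1$. For each $g\in\mathcal N_q$, choose a representation (6) and formulas of $\ell_q$-norm at most one for the $g_i$. Let $\mu_j^{(i)}$ be the sum of $|\theta|^q$ over the leaves of $g_i$ that carry $f_j$. Put $\mu=K^{-1}\sum_i\mu^{(i)}$, and choose $J$ by Lemma 4.

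Sort the functions by $(T,b,J)$. There are at most $e^{Cm\log 2M}$ groups, and we now fix one. Within it, $s$, $\tilde f_j$ and $\bar\nu$ are fixed, while $\mu$ and $\kappa$ depend on $g$.

Let $D=K\tau\le Cm^{1-1/q}$. Obtain $\tilde g$ from $g$ by replacing $f_j$ with $\tilde f_j$ inside the $g_i$, leaving $b$ unchanged. Since $|\theta|\le|\theta|^q$ at each of these leaves,

$$\|g-\tilde g\|_p\le D\Big\|\sum_j\mu_j|f_j-\tilde f_j|\Big\|_p\le CDm^{1/r-1}. \tag{8}$$

Where $s=0$ we have $\tilde g=T(b)$. Elsewhere define

$$\psi=\frac{m\,(\tilde g-T(b))}{Ds}.$$

Then

$$|\psi|\le\sqrt{m\kappa},\qquad\|\tilde g-\tilde g'\|_{L^p(\nu)}=Dm^{1/r-1}\|\psi-\psi'\|_{L^p(\bar\nu)}. \tag{9}$$

We first bound the size of shattered sets. Given $x_1,\dots,x_d$ in $\{s>0\}$, put $y_j=(\tilde f_j(x_l)/s(x_l))_{l\le d}\in\mathbb R^d$. Let $\xi$ consist of $d$ random signs, and let $\Lambda=Z(\mathcal N_q)$ for the dictionary $\{y_j/|y_j|\}$, with $0/0=0$. If $\bar g_i$ is the formula $g_i$ evaluated on the vectors $y_j$, then for every $\lambda>0$,

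$$\langle\xi,\bar g_i\rangle\le\Lambda\Big(\sum_j\mu^{(i)}_j|y_j|^q\Big)^{1/q}\le\Lambda\Big(\sum_j\mu^{(i)}_j|y_j|^2\Big)^{1/2}\le\frac{\Lambda^2}{4\lambda}+\lambda\sum_j\mu^{(i)}_j|y_j|^2 .$$

Note that $m\sum_j\mu_j|y_j|^2=\sum_l\kappa(x_l)$. By (5), (1) and the positive homogeneity of $T$,

$$\mathbb E\sup_g\sum_{l=1}^d\big[\xi_l\psi(x_l)-\lambda\kappa(x_l)\big]\le\frac{CmH_d}{\lambda}.$$

Suppose that the functions $\psi$, each restricted to its own set $\{\kappa\le h\}$, $\gamma$-shatter these points. The left side is then at least $d(\gamma-\lambda h)$. Taking $\lambda=\gamma/(2h)$ gives

$$d\le CmH_d\,h/\gamma^2. \tag{10}$$

Now put $\delta_i=2^{-(p+12)i}$. By Lemma 4 there is an integer $i_0\ge1$, depending only on $p$, such that

$$\bar\nu(\kappa>2^i)\le12e^{-2^i/4}\le\delta_{i+1}\qquad(i\ge i_0).$$

For $i\ge i_0$ we construct partitions of the group, growing finer as $i$ decreases. Each cell at level $i$ will have a center $\psi_0$ such that all its members satisfy

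$$\bar\nu(|\psi-\psi_0|>2^i)\le\delta_i. \tag{11}$$

When $2^i\ge m$, (9) allows a single cell with center zero.

Given a cell at level $i+1$ with center $\psi_0$, consider a finite subfamily $\mathcal A$ in which every pair satisfies $\bar\nu(|\psi-\psi'|>2^i)>\delta_i$. Restrict each $\psi-\psi_0$ to the set where $|\psi-\psi_0|\le2^{i+1}$ and $\kappa\le2^i$. This discards measure at most $2\delta_{i+1}\le\delta_i/640$.

If $|\mathcal A|\ge2$, Lemma 5 applies with $\Gamma=2^{i+1}$ and $\delta=\delta_i/2$. It gives $d\ge c\,i^{-1}\log|\mathcal A|$ points shattered with $\gamma\ge c2^i/i$. By (10), $d\le CmH_d\,i^22^{-i}$. In particular $d\le CmH_d$, which implies $H_d\le CH_m$. Therefore

$$\log|\mathcal A|\le CmH_m\,i^32^{-i}.$$

A maximal such $\mathcal A$ supplies centers satisfying (11) at level $i$.

Summing over $i$, the partition at level $i_0$ has at most $e^{CmH_m}$ cells. Two members of one cell share their centers at every level. Hence $\bar\nu(|\psi-\psi'|>2^{i+1})\le2\delta_i$ for all $i\ge i_0$, and so $\|\psi-\psi'\|_{L^p(\bar\nu)}\le C$.

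By (8) and (9), we have partitioned $\mathcal N_q$ into at most $e^{CmH_m}$ sets of diameter at most $Cm^{1/r-1/q}$ in $L^p(\nu)$. Take $m=\lceil(C/\varepsilon)^\alpha\rceil$ and choose one point from each set. $\square$

## 3. Estimation and norm-constrained networks for $p=2$

### 3.1. Least squares over all depths

Let $Y_i=f_0(x_i)+\varsigma\xi_i$ for $1\le i\le n$, where the design is fixed, $\varsigma>0$, and the $\xi_i$ are independent standard normal variables. Write $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. Let $\hat g$ be a least squares fit over the closure in $\mathbb R^n$ of the restriction of $\mathcal N_q(t)$ to the design.

**Theorem 3.** *Suppose $\|f_j\|_n\le1$ for $1\le j\le M$. For every $f_0$, $0<q\le1$ and $t>0$,*

$$\mathbb E\|\hat g-f_0\|_n^2\le3\inf_{g\in\mathcal N_q(t)}\|g-f_0\|_n^2+C_q\,t^q\Big(\frac{\varsigma^2H_n}{n}\Big)^{1-q/2}.$$

**Remark.** For the designs and sparsity regimes in which the linear hull has minimax risk of order $t^q(\varsigma^2\log M/n)^{1-q/2}$ (see [5,13]), the rectified hull therefore has the same minimax rate. When $q=1$, this conclusion requires $\log n=O(\log M)$.

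**Proof.** Divide all vectors of function values by $\sqrt n$. Put $\rho=\varsigma/\sqrt n$ and $\delta=\rho\sqrt{H_n}$, and let $g^*$ be a point of the closed class nearest to $f_0$. If $t<\delta$, the result follows from $|\hat g-g^*|\le2t$ and $t^2\le t^q\delta^{2-q}$.

Assume $t\ge\delta$. The definition of $\hat g$ gives $|\hat g-f_0|^2\le|g^*-f_0|^2+2\rho\langle\xi,\hat g-g^*\rangle$. Since $|\hat g-g^*|^2\le2|\hat g-f_0|^2+2|g^*-f_0|^2$, it follows that

$$|\hat g-f_0|^2\le3|g^*-f_0|^2+16\rho^2\sup_a\big(\langle\xi,a\rangle-|a|^2/2\big),$$

where $a$ ranges over $(\mathcal N_q(t)-g^*)/(4\rho)$.

Vitale's inequality [16] states that, for standard normal $\xi$ and bounded nonempty $\mathcal A$,

$$\mathbb E\exp\sup_{a\in\mathcal A}\big(\langle\xi,a\rangle-|a|^2/2\big)\le\exp\mathbb EZ(\mathcal A).$$

By (5) and (1), the vectors $a$ arising from one template form a set with $\mathbb EZ\le C_q\rho^{-1}tm^{1-1/q}\sqrt{H_n}$. Sum the exponential bounds over the templates and use Jensen's inequality. This gives

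$$\mathbb E|\hat g-f_0|^2\le3|g^*-f_0|^2+C_q\big(\delta^2m+\delta tm^{1-1/q}\big).$$

Take $m=\lceil(t/\delta)^q\rceil$. $\square$

### 3.2. An implication for Frobenius norm constraints

Let $x_1,\dots,x_n$ lie in a Euclidean space. Consider networks

$$h^{(0)}(x)=x,\qquad h^{(l)}(x)=\sigma_+(A_lh^{(l-1)}(x)),\qquad g(x)=\langle u,h^{(L)}(x)\rangle .$$

Let $\mathcal G(t)$ consist of the vectors $(g(x_1),\dots,g(x_n))$ for all depths $L\ge1$, all widths, and all weights with $|u|\prod_l\|A_l\|_{\mathrm F}\le t$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

For fixed depth, [7] bounds the Rademacher average with a factor $\sqrt L$. Its depth-free estimates have a slower rate in $n$. Sellke [15] replaced $L$ by a sum of ratios of products of operator and Frobenius norms, which can still be of order $L$. We combine Lemma 2 with his idea of restarting the estimate once the hidden vectors have become small.

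**Theorem 4.** *For these bias-free networks and every sample,*

$$c\,t\Big(\sum_i|x_i|^2\Big)^{1/2}\le\mathbb EZ(\mathcal G(t))\le C\,t\Big(\sum_i|x_i|^2\Big)^{1/2}.$$

**Proof.** By homogeneity, assume $t=1$, $\sum|x_i|^2=1$, $|u|\le1$ and $\|A_l\|_{\mathrm F}\le1$. The class contains $\pm\sigma_+(\langle u,x\rangle)$, and $\langle u,x\rangle$ is a sum of two such functions. Hence $2\mathbb EZ(\mathcal G(1))\ge\mathbb E|\sum\xi_ix_i|\ge c$ by the Khintchine–Kahane inequality.

For the upper bound, write $A_l=A_l^+-A_l^-$ with entrywise nonnegative parts of disjoint support. For $l\ge2$ put $v_l=\|A_l^-\|_{\mathrm F}^2\le1$. Let $V_1=0$ and $V_l=v_2+\dots+v_l$. Since $0\le h^{(l)}\le A_l^+h^{(l-1)}$ for $l\ge2$,

$$|h^{(l)}(x)|\le e^{-V_l/2}|x|\qquad(l\ge1).$$

For an integer $i\ge0$, let $\mathcal K_i$ consist of zero and the sample vectors of $\sigma_+(\langle u,h^{(l)}\rangle)$, over all the normalized networks, all $|u|\le1$ and all $l\ge1$ with $i\le V_l<i+1$. Let $\mathcal K_{-1}$ be the corresponding set for $l=0$. Each $\mathcal K_i$ lies in the ball of radius $e^{-i/2}$. Put $z_i=\mathbb EZ(\mathcal K_i)$. Lemma 1 gives $z_{-1}\le1$.

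We claim that, for $0<\eta\le1/2$ and $\beta=1-\eta$,

$$\mathcal K_i\subset e^{6\eta}\,\mathcal P_\beta(\mathcal K_{i-1})\qquad(i\ge0). \tag{12}$$

Take a member of $\mathcal K_i$ given by $u$ and $l$, and let $j\ge1$ be the first layer with $V_j\ge i$. If $i=0$ then $j=1$. Otherwise $i-1\le V_{j-1}<i$. In both cases, each unit of layer $j$ is a member of $\mathcal K_{i-1}$ multiplied by the norm of its row in $A_j$. These row norms form a vector $w^{(j)}$ with $|w^{(j)}|\le1$.

For $j<s\le l$, write $h^{(s)}=(A_s^+h^{(s-1)})\ominus(A_s^-h^{(s-1)})$. The units of layer $s$ are then positive formulas whose weights $W_\beta$ form the vector

$$w^{(s)}=(A_s^++\beta^{-1}A_s^-)\,w^{(s-1)} .$$

We have $\|A_s^++\beta^{-1}A_s^-\|_{\mathrm F}^2\le1+(\beta^{-2}-1)v_s\le e^{8\eta v_s}$ and $V_l-V_j<1$. Thus $|w^{(l)}|\le e^{4\eta}$. The last row $u$ costs a further factor of at most $\beta^{-1}\le e^{2\eta}$, which proves (12).

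Apply Lemma 2 with $\eta=(i+2)^{-2}$ and $k=\eta^{-3}$, so that $(2/\eta^2)^{1/k}\le e^{2\eta}$. Together with (12) and (2), it gives

$$z_i\le e^{10/(i+2)^2}\big(z_{i-1}+C(i+2)^3e^{-i/2}\big).$$

The product of the prefactors and the sum of the added terms both converge, so $\sup_iz_i\le C$. By (2) again,

$$\mathbb EZ\Big(\bigcup_i\mathcal K_i\Big)\le\sup_iz_i+\sum_{i\ge-1}\mathbb E(Z(\mathcal K_i)-z_i)_+\le C .$$

Every member of $\mathcal G(1)$ is a difference of two members of this union, and the result follows. $\square$

Under a Frobenius constraint, negative weights in one layer shrink all later units. Under the $\ell_1$ path norm, a later unit can regain full size from a different input, and the last argument does not apply. We do not know whether the term $\sqrt{\log(2\min(L,n))}$ in Theorem 1(i) can be replaced by a constant.

## References

[1] A.R. Barron, J.M. Klusowski, Complexity, statistical risk, and metric entropy of deep nets using total path variation, 2019. arXiv:1902.00800.

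[2] P.L. Bartlett, The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network, *IEEE Transactions on Information Theory* 44 (1998) 525–536.

[3] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] J. Cockreham, F. Gao, Metric entropy of $q$-hulls in Banach spaces of type-$p$, *Proceedings of the American Mathematical Society* 145 (2017) 5205–5214.

[5] D.L. Donoho, I.M. Johnstone, Minimax risk over $\ell_p$-balls for $\ell_q$-error, *Probability Theory and Related Fields* 99 (1994) 277–303.

[6] F. Gao, C.-K. Ing, Y. Yang, Metric entropy and sparse linear approximation of $\ell_q$-hulls for $0<q\le1$, *Journal of Approximation Theory* 166 (2013) 42–55.

[7] N. Golowich, A. Rakhlin, O. Shamir, Size-independent sample complexity of neural networks, in: *Conference on Learning Theory*, 2018. arXiv:1712.06541.

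[8] A. Gonon, N. Brisebarre, E. Riccietti, R. Gribonval, A path-norm toolkit for modern networks: consequences, promises and challenges, in: *International Conference on Learning Representations*, 2024.

[9] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[10] S. Mendelson, R. Vershynin, Entropy and the combinatorial dimension, *Inventiones Mathematicae* 152 (2003) 37–55.

[11] J. Nakhleh, R.D. Nowak, Deep neural variation spaces: a unifying perspective on depth and complexity, 2026. arXiv:2607.05546.

[12] B. Neyshabur, R. Tomioka, N. Srebro, Norm-based capacity control in neural networks, in: *Conference on Learning Theory*, 2015.

[13] G. Raskutti, M.J. Wainwright, B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, *IEEE Transactions on Information Theory* 57 (2011) 6976–6994.

[14] M. Rudelson, R. Vershynin, Combinatorics of random processes and sections of convex bodies, *Annals of Mathematics* 164 (2006) 603–648.

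[15] M. Sellke, On size-independent sample complexity of ReLU networks, *Information Processing Letters* 186 (2024) 106482.

[16] R.A. Vitale, The Wills functional and Gaussian processes, *The Annals of Probability* 24 (1996) 2172–2178.
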